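# A Sharp Factor Two between the Log-Det Function and Its Fixed-Weight Relaxation under Gaussian or Random-Sign Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the log-determinant function $r(U)=\log\det(I+\sqrt{U^\top U})$, which Yang et al. use in place of the nuclear norm for recommendation with implicit feedback. This function is a minimum of convex functions, each a weighted nuclear norm plus a constant, and the best weights depend on $U$. We ask how much is lost when the matrix is random and the weights must be chosen from its distribution alone. For any signal plus noise that is linear in independent Gaussians or random signs, we prove that the loss in expectation is at most a factor of two, whatever the dimension and covariance. A refined form of the bound is optimal at every scale. Under the same noise models, we deduce Jensen inequalities with best possible constants for $r$ and for the Schatten quasi-norms with $0<p<1$. We also estimate $\mathbb E\,r$ from second moments, within a sharp factor of two for complex or centered real Gaussian matrices. Finally, for independently sampled implicit feedback, we bound the loss by a factor of 52 at all sampling rates.

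## 1 Introduction

Low-rank models are the standard description of users and items in a recommender system. The nuclear norm is the usual convex surrogate for the rank, but it charges heavily for large singular values. Yang et al. [1], building on Fazel et al. [2], therefore regularize with
$$r(U)=\log\det\big(I+\sqrt{U^\top U}\big)=\sum_j\log(1+\sigma_j(U)).$$
Such penalties are often minimized through weighted nuclear norms $\|M^{1/2}UN^{1/2}\|_*$, with weights recomputed from the current matrix [3]. Another approach fixes the weights from the sampling distribution [4] and remains convex. Since the observed matrix is random, it is natural to ask what adapting the weights gains: *can one pair of weights, chosen before the matrix is seen, account for its log-det value on average?*

The obvious choice fails. For a known $U$, the best weights are $(I+\sqrt{UU^\top})^{-1}$ and $(I+\sqrt{U^\top U})^{-1}$. Replacing the square roots by their expectations loses a factor tending to $(m+1)/2$ on a single row of $m$ i.i.d. Gaussians of growing variance.

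Earlier work treats related quantities. Noncommutative Khintchine inequalities estimate the expected nuclear norm of a random series [5], with sharp constants for complex Gaussians [6]. They extend to Schatten exponents $p<1$ [7] and to interpolation spaces [8], with constants that depend on the space. For the rank, the maximum over a linear space of matrices is at least half the noncommutative rank [9], and one half is optimal [10]. For $\log\det(I+XX^*)$, there are asymptotic formulas when the entries are independent [11]. For free semicircular coefficients, determinants are related to the capacity of operator scaling [12, 13, 14]. To our knowledge, the question above has not been considered, and these results do not give its sharp answer.

In this work, we answer it with an optimal constant. Let $\Phi_1(s)$ be the best expected upper bound on $r(sX)$ obtainable from fixed weights. For a signal plus Gaussian or random-sign noise, we prove
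$$\tfrac12\Phi_1(2s)\le \mathbb E\,r(sX)\le\Phi_1(s)\qquad(s>0),$$
and neither side can be improved at any $s$. The main step is a deterministic trace inequality that bounds the derivative of $r$ from below under two-sided reweighting. We combine it with a variant of operator scaling [12] and with the spectral-gap argument of Latała and Oleszkiewicz [15]. We then treat a second-moment relaxation and the implicit-feedback model. All results concern the value of the regularizer, and we make no claim about recommendation accuracy.

## 2 Framework

Matrices are real or complex of size $n\times m$. We write $|U|=(U^*U)^{1/2}$ and $\|U\|_p^p=\operatorname{tr}|U|^p$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. The *dilation* of $U$ is the Hermitian matrix $\begin{pmatrix}0&U\\U^*&0\end{pmatrix}$, whose modulus is $\operatorname{diag}(|U^*|,|U|)$. For Hermitian $B,C$, Cauchy–Schwarz gives
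$$\operatorname{tr}(BCBC)\le\operatorname{tr}(B^2C^2).\tag{2.1}$$
We treat $\log\det(I+s|U|^q)$ for $q\in\{1,2\}$ together. The case $q=1$ is $r(sU)$.

### 2.1 Fixed-Weight Relaxation

*Weights* are positive definite matrices $M$ and $N$ of orders $n$ and $m$. Their cost is
$$J_q(M,N)=\tfrac12\operatorname{tr}(M^q-I-q\log M)+\tfrac12\operatorname{tr}(N^q-I-q\log N)\ge0 .$$
We first record the variational formula behind reweighting methods such as [2, 3].

**Lemma 2.1.** *For every $U$ and $s>0$,*
$$\log\det(I+s|U|^q)=\min_{M,N}\ s\|M^{1/2}UN^{1/2}\|_q^q+J_q(M,N).$$

*Proof.* Let $y_j$ be the singular values of $M^{1/2}UN^{1/2}$ in decreasing order. Let $\alpha_j,\beta_j$ be the eigenvalues of $M,N$ in increasing order. By Horn's product inequality, $(\sigma_j(U))$ is weakly log-majorized by $(y_j/\sqrt{\alpha_j\beta_j})$. The function $\log(1+se^{qx})$ is convex and increasing, so it respects this order [16]. With $z_j=(\alpha_j\beta_j)^{q/2}$, we obtain
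$$\log\det(I+s|U|^q)\le\sum_j\log\frac{z_j+sy_j^q}{z_j}\le\sum_j(sy_j^q+z_j-1-\log z_j).$$
Now use $z_j\le(\alpha_j^q+\beta_j^q)/2$. Any unpaired eigenvalues contribute nonnegative terms to $J_q$. Equality holds at $M=(I+s|U^*|^q)^{-1/q}$ and $N=(I+s|U|^q)^{-1/q}$. ∎

Fixing the weights in advance exchanges the minimum with the expectation.

**Definition 1.** For a random matrix $X$ with $\mathbb E\|X\|_q^q<\infty$, let
$$\Phi_q(s)=\min_{M,N}\ s\,\mathbb E\|Y\|_q^q+J_q(M,N),\qquad Y=M^{1/2}XN^{1/2},\tag{2.2}$$
where $M,N$ are deterministic.

The minimum exists because $J_q$ has compact sublevel sets. As a minimum of nondecreasing affine functions, $\Phi_q$ is concave and nondecreasing. Also $0\le\Phi_q(s)\le s\,\mathbb E\|X\|_q^q$, so $\Phi_q(s)=\int_0^s\Phi_q'$. Any minimizer at $s$ gives a supporting line. Hence, at every point of differentiability,
$$\Phi_q'(s)=\mathbb E\|Y\|_q^q.\tag{2.3}$$

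**Lemma 2.2.** *A pair $(M,N)$ minimizes (2.2) if and only if*
$$s\,\mathbb E|Y^*|^q=I-M^q,\qquad s\,\mathbb E|Y|^q=I-N^q.\tag{2.4}$$
*In that case $M\preceq I$, $N\preceq I$, and $\Phi_q(s)=-\frac q2(\log\det M+\log\det N)$.*

*Proof.* Every other pair lies on a curve $M_t=M^{1/2}e^{tH}M^{1/2}$, $N_t=N^{1/2}e^{tK}N^{1/2}$ with $H,K$ Hermitian. Along it, $\|Y\|_q^q$ becomes $\|e^{tH/2}Ye^{tK/2}\|_q^q$. The rank is constant, so this is differentiable, with derivative $\frac q2(\operatorname{tr}H|Y^*|^q+\operatorname{tr}K|Y|^q)$ at zero. Each singular value changes by a factor at most $e^{|t|(\|H\|+\|K\|)/2}$, which justifies differentiating the expectation. The derivative of the objective is therefore
$$\tfrac q2\operatorname{tr}H(s\,\mathbb E|Y^*|^q+M^q-I)+\tfrac q2\operatorname{tr}K(s\,\mathbb E|Y|^q+N^q-I).$$
This proves necessity.

For sufficiency, we show that the objective is convex in $t$. The map $z\mapsto e^{zH/2}Ye^{zK/2}$ is entire, and its Schatten norms depend only on $\operatorname{Re}z$. They are thus log-convex in $t$ by the three-lines theorem. The same applies to $\operatorname{tr}M_t^q=\|e^{tH/2}M^{1/2}\|_{2q}^{2q}$ and to $\operatorname{tr}N_t^q$, while the log-determinants are affine. Finally, the value of $\Phi_q$ follows by taking traces in (2.4). ∎

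*Remark:* For real $X$, minimizing over real weights also yields (2.4), so the weights can be taken real.

### 2.2 A Reverse Bound

Lemma 2.1 bounds the log-det from above. To bound it from below, we work with its derivative in the scale. Define
$$h_q(U)=\sum_j\frac{\sigma_j(U)^q}{1+\sigma_j(U)^q},\qquad\text{so that}\qquad \log\det(I+s|U|^q)=\int_0^s h_q(t^{1/q}U)\,\frac{dt}t.\tag{2.5}$$

**Lemma 2.3.** *For every $U$, all weights $M,N$, and $Y=M^{1/2}UN^{1/2}$,*
$$h_q(U)\ge2\operatorname{tr}|Y|^q-\operatorname{tr}|Y|^{2q}-\tfrac12\big(\operatorname{tr}M^q|Y^*|^q+\operatorname{tr}N^q|Y|^q\big).$$

*Proof.* Assume $Y\ne0$, and let $Y=S\Sigma T^*$ be a compact singular value decomposition, with $\Sigma$ invertible. Put $M_1=S^*MS$, $N_1=T^*NT$, and
$$B=\Sigma^{-1/2}M_1\Sigma^{-1/2},\qquad C=\Sigma^{-1/2}N_1\Sigma^{-1/2},\qquad P=\tfrac12(B+C).$$
The nonzero eigenvalues of $UU^*$ are the eigenvalues of $(S^*M^{-1}S)\,\Sigma(T^*N^{-1}T)\Sigma$. We have $S^*M^{-1}S\succeq M_1^{-1}$ and $T^*N^{-1}T\succeq N_1^{-1}$. The ordered eigenvalues of a product of two positive definite matrices are monotone in each factor. So the nonzero eigenvalues of $UU^*$ dominate those of $M_1^{-1}\Sigma N_1^{-1}\Sigma$, which is similar to $(CB)^{-1}$.

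The arithmetic–geometric mean inequality of Bhatia and Kittaneh [17] states that $\sigma_j(B^{1/2}C^{1/2})\le\lambda_j(P)$ for every $j$. Hence the nonzero singular values of $U$ dominate the eigenvalues of $P^{-1}$, and
$$h_q(U)\ge\operatorname{tr}(I+P^q)^{-1}.\tag{2.6}$$

Write $W=\Sigma^q$ in an eigenbasis of $P$, with eigenvalues $p_a$. Then
$$\begin{aligned}2\operatorname{tr}W-\operatorname{tr}W^2-\operatorname{tr}(P^{q/2}WP^{q/2}W)&=2\sum_aW_{aa}-\sum_{a,b}\big(1+(p_ap_b)^{q/2}\big)|W_{ab}|^2\\&\le\sum_a\frac1{1+p_a^q}.\end{aligned}\tag{2.7}$$
It remains to bound the third trace. Let $D=(M_1+N_1)/2$. By (2.1), for $q=1$ this trace is at most $\operatorname{tr}P\Sigma^2=\operatorname{tr}D\Sigma$. For $q=2$ it equals $\operatorname{tr}(D\Sigma D\Sigma)\le\operatorname{tr}D^2\Sigma^2$. In both cases,
$$D^q\preceq\tfrac12(M_1^q+N_1^q)\preceq\tfrac12(S^*M^qS+T^*N^qT).$$
The third trace is therefore at most $\frac12(\operatorname{tr}M^q|Y^*|^q+\operatorname{tr}N^q|Y|^q)$. Combining this with (2.6) and (2.7) proves the lemma. ∎

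After taking expectations, (2.4) determines every term on the right of Lemma 2.3 except $\operatorname{tr}|Y|^{2q}$. This motivates a moment condition.

**Definition 2.** The matrix $X$ is *$(q,\kappa)$-regular* if, for all deterministic weights, $Y=M^{1/2}XN^{1/2}$ satisfies
$$\mathbb E\operatorname{tr}|Y|^{2q}\le\tfrac\kappa2\Big(\big\|\mathbb E|Y^*|^q\big\|_F^2+\big\|\mathbb E|Y|^q\big\|_F^2\Big)<\infty.$$

**Theorem 1.** *If $X$ is $(q,\kappa)$-regular, then for every $s>0$,*
$$\tfrac1\kappa\Phi_q(\kappa s)\le\mathbb E\log\det(I+s|X|^q)\le\Phi_q(s).$$

*Proof.* The upper bound follows from Lemma 2.1. For the lower bound, fix $t>0$ and take weights that minimize (2.2) at the scale $\kappa t$. Put $B=t\,\mathbb E|Y^*|^q$ and $C=t\,\mathbb E|Y|^q$. These have equal traces, and (2.4) reads $\kappa B+M^q=I$ and $\kappa C+N^q=I$. Apply Lemma 2.3 to $t^{1/q}X$ and use regularity:
$$\mathbb E\,h_q(t^{1/q}X)\ge2\operatorname{tr}B-\tfrac12\operatorname{tr}B(\kappa B+M^q)-\tfrac12\operatorname{tr}C(\kappa C+N^q)=\operatorname{tr}B.$$
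By (2.3), $\operatorname{tr}B=t\,\Phi_q'(\kappa t)$ for almost every $t$. Integrating as in (2.5) completes the proof. ∎

### 2.3 Framework Instantiation to Signal plus Noise

We now consider
$$X=A_0+\sum_{i=1}^d\xi_iA_i,\tag{2.8}$$
where the $A_i$ are arbitrary fixed matrices. The $\xi_i$ are independent, and each is a uniform random sign or a standard real Gaussian. This includes every real or complex Gaussian matrix, with any mean and covariance.

**Lemma 2.4.** *The matrix (2.8) is $(1,2)$-regular.*

*Proof.* We apply the argument of [15] to the matrix modulus. Suppose first that all $\xi_i$ are signs. Multiplying $Y$ by an independent sign changes neither $|Y|$ nor $|Y^*|$. We may therefore assume that its dilation is $H=\sum_{i=0}^d\varepsilon_iH_i$, with independent signs $\varepsilon_i$.

For Hermitian $H,H'$ with eigenpairs $(x_a,u_a)$ and $(x_b',v_b)$, we have the known estimate (cf. [18])
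$$\big\||H|-|H'|\big\|_F^2=\sum_{a,b}(|x_a|-|x'_b|)^2|\langle u_a,v_b\rangle|^2\le\|H-H'\|_F^2.$$
Let $f(\varepsilon)=|H|$, and let $f^{(i)}$ be $f$ with the $i$-th sign flipped. Since $f$ is even, its Walsh coefficients $\hat f(S)$ vanish when $|S|$ is odd. Therefore
$$\begin{aligned}2\big(\mathbb E\|f\|_F^2-\|\mathbb Ef\|_F^2\big)&\le\sum_S|S|\,\|\hat f(S)\|_F^2=\tfrac14\sum_i\mathbb E\|f-f^{(i)}\|_F^2\\&\le\sum_i\|H_i\|_F^2=\mathbb E\|f\|_F^2.\end{aligned}$$
Thus $\mathbb E\|f\|_F^2\le2\|\mathbb Ef\|_F^2$. As $f=\operatorname{diag}(|Y^*|,|Y|)$, this is the required inequality.

For Gaussian coefficients, replace each by a normalized sum of signs and apply the central limit theorem. The second moments stay fixed, so the moduli are uniformly integrable and their expectations converge. ∎

**Theorem 2.** *For the matrix (2.8) and every $s>0$,*
$$\tfrac12\Phi_1(2s)\le\mathbb E\,r(sX)\le\Phi_1(s).$$
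*In particular, there are deterministic weights such that the convex function*
$$\ell(U)=\|M^{1/2}UN^{1/2}\|_*+J_1(M,N)$$
*satisfies $\ell(U)\ge r(U)$ for all $U$, and $\mathbb E\,\ell(X)\le2\,\mathbb E\,r(X)$.*

*Proof.* Combine Theorem 1 and Lemma 2.4. For the last statement, take a minimizer at $s=1$ and use Lemma 2.1 and $\Phi_1(1)\le\Phi_1(2)$. ∎

Averaging matrices of small log-det can produce a matrix of large log-det. Theorem 2 limits this effect for every posterior mean of (2.8).

**Theorem 3.** *Let $X$ be as in (2.8), and let $X'=\mathbb E[X\mid\mathcal G]$ for any $\sigma$-field $\mathcal G$. Then*
$$\mathbb E\,r(2X')\le2\,\mathbb E\,r(X),\qquad \mathbb E\|X'\|_p^p\le2^{1-p}\,\mathbb E\|X\|_p^p\quad(0<p<1).$$

*Proof.* Take optimal weights for $X$ at the scale $2s$. By Lemma 2.1, Jensen's inequality for the nuclear norm, and Theorem 2,
$$\mathbb E\,r(2sX')\le\Phi_1(2s)\le2\,\mathbb E\,r(sX).$$
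The case $s=1$ is the first claim. For the second, integrate against $s^{-p-1}ds$ and use $\int_0^\infty\log(1+sx)s^{-p-1}ds=c_px^p$, where $0<c_p<\infty$. ∎

*Remark:* The Khintchine inequality of [7] yields the Schatten bound with some constant depending on $p$. Section 3 shows that $2^{1-p}$ is the best one.

### 2.4 An Efficient Relaxation

Evaluating $\Phi_1$ requires expected nuclear norms, whereas $\Phi_2$ needs only second moments. If $X=A_0+\sum_i\xi_iA_i$ with independent centered coefficients of unit variance, then
$$\mathbb E\|Y\|_F^2=\sum_{i\ge0}\operatorname{tr}(MA_iNA_i^*).$$
The classical identity $\log(1+x)=\frac1\pi\int_0^\infty\log(1+u^2x^2)\frac{du}{1+u^2}$, for $x\ge0$, suggests the estimate
$$R(X)=\frac1\pi\int_0^\infty\Phi_2(u^2)\,\frac{du}{1+u^2}.$$
It is finite, since the weights $M=s^{-1/2}I$, $N=s^{-1/2}I$ give $\Phi_2(s)=O(\log s)$ as $s\to\infty$.

**Theorem 4.** *Let $X=A_0+\sum_i\xi_iA_i$ with independent $\xi_i$. In each case below, $\mathbb E\,r(X)\le R(X)$, and:*

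*a) for standard complex Gaussians, $\mathbb E\,r(X)\ge\frac12R(\sqrt2X)\ge\frac12R(X)$;*

*b) for signs or standard real Gaussians, $\mathbb E\,r(X)\ge\frac13R(\sqrt3X)$;*

*c) for standard real Gaussians and $A_0=0$, $\mathbb E\,r(X)\ge\frac12R(X)$.*

*Proof.* By the integral identity, it suffices to bound $\mathbb E\log\det(I+sXX^*)$ for each $s$. The upper bound $\Phi_2(s)$ follows from Lemma 2.1. Write $Y_i=M^{1/2}A_iN^{1/2}$ for $i\ge0$, and put
$$a=\Big\|\sum_iY_iY_i^*\Big\|_F^2=\sum_{i,j}\|Y_j^*Y_i\|_F^2,\qquad b=\Big\|\sum_iY_i^*Y_i\Big\|_F^2=\sum_{i,j}\|Y_iY_j^*\|_F^2.$$

a) Multiplying $X$ by an independent uniform phase gives $A_0$ a coefficient $\xi_0$ of modulus one. Expanding,
$$\mathbb E\operatorname{tr}|Y|^4=a+b+\sum_i(\mathbb E|\xi_i|^4-2)\operatorname{tr}|Y_i|^4\le a+b.$$
So $X$ is $(2,2)$-regular, and Theorem 1 gives the lower bound $\frac12\Phi_2(2s)$.

b) Use an independent sign in place of the phase. Then
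$$\mathbb E\operatorname{tr}|Y|^4=a+b+\sum_{i,j}\operatorname{tr}(Y_iY_j^*Y_iY_j^*)+\sum_i(\mathbb E\xi_i^4-3)\operatorname{tr}|Y_i|^4.$$
The double sum is at most $\min(a,b)$ by Cauchy–Schwarz, and the last sum is nonpositive. So $X$ is $(2,3)$-regular, which gives $\frac13\Phi_2(3s)$.

c) Let $\tilde X$ be an independent copy of $X$, and put $Z(\zeta)=\frac12(X+\mathrm i\tilde X)+\frac\zeta2(X-\mathrm i\tilde X)$. By Cauchy–Binet, $\det(I+sZZ^*)$ is a sum of squared moduli of polynomials in $\zeta$. Its logarithm is therefore subharmonic. On the unit circle,
$$Z(e^{2\mathrm i\theta})=e^{\mathrm i\theta}(X\cos\theta+\tilde X\sin\theta),$$
whose singular values are distributed as those of $X$. At the center, $Z(0)=2^{-1/2}\sum_i\gamma_iA_i$ with standard complex Gaussians $\gamma_i$. The mean value inequality and part a) give the lower bound $\frac12\Phi_2(s)$. ∎

The value $\Phi_2(s)$ can be computed by alternating reweighting.

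> **Algorithm 1.** Start from $N=I$ and repeat:
> 1. Set $B=s\sum_{i\ge0}A_iNA_i^*$ and $M=\frac12\big(\sqrt{B^2+4I}-B\big)$.
> 2. Set $C=s\sum_{i\ge0}A_i^*MA_i$ and $N=\frac12\big(\sqrt{C^2+4I}-C\big)$.

Each step is continuous and returns the unique minimizer of (2.2) in one block. The iterates stay in a compact sublevel set. At any limit point a further sweep cannot decrease the objective, so (2.4) holds there. By Lemma 2.2, the objective values converge to $\Phi_2(s)$.

### 2.5 Theoretical Analysis for Implicit Feedback

In [1], one observes a sample of the ones of a 0-1 preference matrix. We assume that these ones are revealed independently, with arbitrary probabilities. For sparse samples the regularity constant $\kappa$ can be large, but boundedness of the entries can replace regularity.

**Theorem 5.** *Let $X=A_0+\sum_iX_i$, where $A_0$ is fixed and the finitely many $X_i$ are independent and centered, with $\|X_i\|\le1$. Then*
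$$\mathbb E\,r(X)\le\Phi_1(1)\le52\,\mathbb E\,r(X).$$
*In particular, this holds for every matrix with independent entries in $[0,1]$.*

*Proof.* Only the second inequality needs proof. Fix $0<s\le1$ at which $\Phi_1$ is differentiable, and take optimal weights for $q=1$ at this scale. Put $V=sM^{1/2}XN^{1/2}$. By (2.3) and (2.4),
$$\mu:=\mathbb E\|V\|_*=s\Phi_1'(s),\qquad \mathbb E|V^*|\preceq I,\qquad\mathbb E|V|\preceq I.$$
Next, take optimal weights $\tilde M,\tilde N$ for the random matrix $V$, with $q=2$ and scale one. Put
$$Z=\tilde M^{1/2}V\tilde N^{1/2},\qquad k=\mathbb E\|Z\|_F^2=\operatorname{tr}(I-\tilde M^2)=\operatorname{tr}(I-\tilde N^2),\qquad h=\mathbb E\,h_1(Z).$$
All four weights are contractions, so $h\le\mathbb E\,h_1(sX)$. We show that $\mu\le52h$.

First, write the dilation of $Z$ as $H=H_0+\sum_iH_i$, with $H_0$ fixed and the $H_i$ independent and centered. Let $Q=\sum_i\mathbb EH_i^2$. Then $\|H_i\|\le1$, and $H_0^2+Q=\mathbb EH^2\preceq I$ by (2.4). In the expansion of $\mathbb E\operatorname{tr}H^4$, terms containing some random $H_i$ exactly once vanish. Bounding the alternating terms by (2.1),
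$$\begin{aligned}\mathbb E\operatorname{tr}H^4&\le\operatorname{tr}H_0^4+6\operatorname{tr}H_0^2Q+3\operatorname{tr}Q^2+\sum_i\mathbb E\operatorname{tr}(4H_0H_i^3+H_i^4)\\&\le3\|H_0^2+Q\|_F^2+5\operatorname{tr}Q\le8\,\mathbb E\operatorname{tr}H^2.\end{aligned}$$
Thus $\mathbb E\operatorname{tr}|Z|^4\le8k$, and $\mathbb E\operatorname{tr}|Z|^3\le\sqrt8\,k$ by Cauchy–Schwarz. Two more applications of Cauchy–Schwarz give
$$k^2\le h\,\mathbb E\operatorname{tr}(|Z|^3+|Z|^4),\qquad(\mathbb E\|Z\|_*)^2\le h\,(\mathbb E\|Z\|_*+k).$$
It follows that $k\le11h$ and $\mathbb E\|Z\|_*\le4h$.

Second, decompose
$$V=Z+(I-\tilde M^{1/2})V+\tilde M^{1/2}V(I-\tilde N^{1/2}).$$
For a fixed matrix $B$, we have $\|BV\|_*\le\|B|V^*|^{1/2}\|_F\|V\|_*^{1/2}$. Since $\mathbb E|V^*|\preceq I$, this gives $\mathbb E\|BV\|_*\le\|B\|_F\sqrt\mu$. The same bound holds for multiplication on the right. As $(1-\sqrt x)^2\le1-x^2$ on $[0,1]$, we obtain
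$$\mu\le\mathbb E\|Z\|_*+2\sqrt{k\mu}\le4h+2\sqrt{11h\mu}.$$
Hence $\mu\le(\sqrt{11}+\sqrt{15})^2h\le52h$. We have shown that $\Phi_1'(s)\le52\,\mathbb E\,h_1(sX)/s$. Integrating over $(0,1]$ and using (2.5) proves the theorem. ∎

## 3 Exact Results on Benchmark Models

We test the bounds on models where both sides can be computed exactly.

### 3.1 Settings

If $n=m$ and $\mathbb E|X^*|^q=\mathbb E|X|^q=cI$, then $M=N=(1+sc)^{-1/q}I$ solves (2.4). Therefore
$$\Phi_q(s)=n\log(1+sc).\tag{3.1}$$
This covers every scalar model.

For a Gaussian benchmark, we use the exterior algebra example of Haagerup and Itoh [19], which also underlies the sharpness results in [6, 10]. Let $d=2k+1$, and let $\xi$ be a standard real or complex Gaussian vector of length $d$. Define $X$ by $v\mapsto d^{-1/2}\,\xi\wedge v$, from the $k$-th to the $(k+1)$-th exterior power. Both spaces have dimension $n=\binom dk$.

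Put $\theta=(k+1)/d$ and $\tau=\|\xi\|/\sqrt d$. Rotating $\xi$ to a coordinate axis shows that $|X|=\tau\Pi$, where $\Pi$ is a projection of rank $\theta n$. It depends only on the direction of $\xi$, so it is independent of $\tau$. Counting basis vectors gives $\mathbb EX^*X=\theta I$, hence $\mathbb E\Pi=\theta I$. The same holds for $X^*$, so (3.1) applies with $c=\theta\,\mathbb E\tau^q$. As $k\to\infty$, we have $\tau\to1$ in $L^2$, and
$$\tfrac1n\mathbb E\log\det(I+s|X|^q)\to\tfrac12\log(1+s),\qquad\tfrac1n\Phi_q(s)\to\log(1+s/2).$$

### 3.2 Comparison Results

**Table 1: Expected log-det and its fixed-weight relaxation**

| Model | $\mathbb E\,r(sX)$ | $\Phi_1(s)$ |
|---|---|---|
| Fixed matrix $U$ | $r(sU)$ | $r(sU)$ |
| Two signs, $\varepsilon_1+\varepsilon_2$ | $\frac12\log(1+2s)$ | $\log(1+s)$ |
| Gaussian benchmark (divided by $n$, as $k\to\infty$) | $\frac12\log(1+s)$ | $\log(1+s/2)$ |
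| One Bernoulli($\rho$) entry | $\rho\log(1+s)$ | $\log(1+\rho s)$ |

Table 1 leads to four conclusions.

1) Theorem 2 is optimal at every scale. Fixed matrices attain its upper bound. Two signs attain its lower bound, and the Gaussian benchmark does so in the limit. Letting $s\to\infty$ shows that the factor two cannot be reduced for either noise model.

2) Both inequalities of Theorem 3 are equalities for $X=\varepsilon_1+\varepsilon_2$ and $X'=\varepsilon_1$. Moreover, every convex $\ell\ge r$ satisfies $\mathbb E\,\ell(sX)\ge\mathbb E\,\ell(s\varepsilon_1)\ge\log(1+s)$. So for signs, no other choice of convex upper bound improves the factor two.

3) For the Gaussian benchmark, $R(sX)=n\log(1+s\sqrt\theta)$. Hence Theorem 4a) is optimal at every scale, and the constant in Theorem 4c) is optimal as $s\to\infty$. We do not claim that the constant in Theorem 4b) is optimal.

4) The Bernoulli entry is $(q,1/\rho)$-regular and attains the lower bound of Theorem 1, so that bound is sharp for every $\kappa\ge1$. Letting $s\to\infty$ shows that Theorem 5 needs its boundedness assumption. Taking $s=1$ and $\rho\to0$ shows that its best constant is at least $1/\log2$.

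## 4 Conclusion

We compared the log-det function of [1] with its relaxation by fixed weights. For a signal plus Gaussian or random-sign noise, one weighted nuclear norm plus a constant bounds the log-det everywhere and is at most twice as large in expectation. The factor two is optimal, and it leads to sharp Jensen inequalities for nonconvex rank surrogates under these models. For independently sampled implicit feedback, the best constant lies between $1/\log2$ and 52, and its exact value remains open.
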